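# THE NUMBER OF REVISIONS OF VALUE ITERATION POLICIES ON COMPACT SETS FOR CONVEX DISCOUNTED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Discounted Markov Decision Processes (MDPs) with states in $\mathbb R^d$ and a nonnegative, possibly unbounded cost are considered. The optimal value is assumed finite, the value iteration functions convex, and the function minimized at each step strongly convex in the action, with a fixed modulus. For every compact set in the interior of the state space, the worst-case number of times that the value iteration policy changes by $\varepsilon$ on that set is determined up to a constant factor, given a sufficiently large bound on the optimal value near the set. It has order $\varepsilon^{-2}$ for a point, $\varepsilon^{-d-2}$ for a ball, and $\varepsilon^{-2-\log4/\log6}$ for the Cantor set. The time of the last change admits no bound in terms of the same data. The lower bounds are attained by linear systems with additive noise. For points and balls, a single model shows that the exponents cannot be lowered.

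## 1. Introduction

This paper concerns the minimizers $f_1,f_2,\dots$ of the value iteration algorithm for discounted Markov decision processes (MDPs) whose cost is nonnegative and may be unbounded.

Cruz-Suárez and Montes-de-Oca [6] proved, under continuity and compactness conditions, that $f_n$ converges uniformly on compact sets to the optimal policy $f^*$ when the latter is unique. Thus, for a compact set $\varsigma$, there is a step $N(\varsigma,\varepsilon)$ from which $f_n$ stays within $\varepsilon$ of $f^*$ on $\varsigma$. They interpret this step as a forecast horizon. Their argument rests on Dini's Theorem and gives no estimate of it.

A planner who keeps lengthening the horizon may ask something else: *how many times will the decision rule have to be revised by $\varepsilon$ somewhere in $\varsigma$, and how does this number depend on $\varsigma$?* The answer measures the gap between the pointwise and the uniform convergence studied in [6].

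The question is answered here for convex models on $\mathbb R^d$ that are strongly convex in the action (Assumptions (2.2) and (2.3)), and for compact sets in the interior of the state space. Let $P(\varsigma,\delta)$ be the largest number of points of $\varsigma$ that affine functions of slope at most one can tell apart with margin $\delta$ (Definition (2.7)). The results are the following.

a. The number of revisions is at most $C\varepsilon^{-2}P(\varsigma,\varepsilon^2)$. The constant depends only on $d$, the modulus of convexity, the radius of a neighborhood of $\varsigma$, and a bound for the optimal value there (Theorem (3.4)).

b. For every compact $\varsigma$, every discount factor, every noise density with finite mean and every $\varepsilon\le1$, some linear system makes $\varepsilon^{-2}P(\varsigma,\varepsilon^2)$ revisions. Its optimal value has a bound independent of $\varepsilon$, and the revisions may occur as late as desired (Theorem (4.8)).

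c. In a fixed model the number of revisions is $o(\varepsilon^{-2})$ at a point and $o(\varepsilon^{-d-2})$ on a ball. Neither estimate can be improved, even with a scalar control (Theorem (5.13)).

The models in b and c satisfy all the hypotheses of the convergence theorem of [6].

Some comments on earlier work are in order. Pointwise convergence of optimal actions is treated under weak hypotheses in [9]. Santos and Vigo-Aguiar [17] and Maldonado and Svaiter [14] bound the policy error by the square root of the value error. Together with a contraction property, for bounded costs or in a weighted norm [12], this yields geometric convergence and hence only logarithmically many revisions. No contraction is assumed here. For deterministic systems, [10] proves termination of stopping rules under stabilizability and detectability conditions.

Counting fluctuations when no rate exists is a familiar idea in ergodic theory and probability (see [3] and [16]). The inequality in Lemma (2.5), which settles the upper bound at one state, is of a kind used in outer approximation methods [5]. Applied on a net of a ball, it gives only $\varepsilon^{-2d-2}$. The order $\delta^{-d/2}$ of $P$ for a ball is the classical one in convex approximation ([4], [8]), and $P$ is akin to the fat-shattering dimension [13]. What appears to be new is the bound for arbitrary compact sets in Lemma (3.1), and the construction of stationary MDPs that attain it.

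Section 2 contains the preliminaries. The upper bound is proved in Section 3. Section 4 evaluates it and presents the extremal models. Section 5 deals with a fixed model.

## 2. Preliminaries

Let $(X,A,\{A(x):x\in X\},Q,c)$ be a Markov decision model in the sense of [11], with discount factor $\alpha\in(0,1)$ and optimal value function $V^*$. Here $X$ is a Borel subset of $\mathbb R^d$, and $A$ is a Borel subset of a separable Hilbert space. Write $\mathbb K=\{(x,a):a\in A(x)\}$. The closed ball in $\mathbb R^d$ with center $0$ and radius $r$ is denoted by $B_r$, the first coordinate of $x$ by $x^1$, and the first coordinate vector by $e$.

Starting from $V_0=0$, put

$$G_n(x,a)=c(x,a)+\alpha\int V_{n-1}(y)\,Q(dy\mid x,a),\qquad V_n(x)=\min_{a\in A(x)}G_n(x,a).\tag{2.1}$$

**Assumption (2.2).** The cost is nonnegative, lower semicontinuous and inf-compact on $\mathbb K$; $Q$ is strongly continuous; and $V^*$ is finite.

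Under this assumption the minimum in (2.1) is attained by a measurable $f_n$, and $V_n\uparrow V^*$ ([11], Section 4.2). Moreover, $V_n$ is the optimal $n$-stage cost, and $G_n(x,a)$ is the optimal $n$-stage cost when the first action is $a$.

**Assumption (2.3).**

a. The set $X$ and all the functions $V_n$ are convex.

b. There is $\kappa>0$ such that the set $A(x)$ and the function $G_n(x,\cdot)-\kappa|\cdot|^2$ are convex for all $x$ and $n$.

In particular, $f_n$ and $f^*$ are unique.

**Remark (2.4).** a. By induction, Assumption (2.3) holds if $\mathbb K$, $c$ and each $c(x,\cdot)-\kappa|\cdot|^2$ are convex and the next state is an affine function of $(x,a)$ for each value of the noise. See [7] for other convexity conditions.

b. A model will be called *regular linear* if:

- $X=\mathbb R^d$, and $A(x)=A$ is a closed convex subset of a Euclidean space;
- $x_{t+1}=F(x_t,a_t)+\xi_t$, where $F$ is linear and the $\xi_t$ are i.i.d. with a density;
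- $c$ is nonnegative, continuous and convex, and each $c(x,\cdot)-|\cdot|^2$ is convex;
- either $A$ is compact or $c$ tends to infinity at infinity;
- $V^*(z)$ and $EV^*(z+\xi)$ are finite for every $z$.

Such a model satisfies Assumptions (2.2) and (2.3) with $\kappa=1$, and all the hypotheses of Theorem (3.41) in [6]. Indeed, $Q$ is strongly continuous because translations are continuous in $L^1$. The value functions and their integrals are continuous because finite convex functions on $\mathbb R^d$ are.

**Lemma (2.5).** *Under Assumptions (2.2) and (2.3), for $m\ge n\ge1$ and $x\in X$,*

$$\kappa|f_m(x)-f_n(x)|^2\le V_m(x)-V_n(x).$$

*Proof.* Strong convexity gives $G_n(x,a)\ge V_n(x)+\kappa|a-f_n(x)|^2$. Take $a=f_m(x)$ and use $G_n\le G_m$. ∎

**Definition (2.6).** The *number of $\varepsilon$-revisions on* $\varsigma\subset X$, denoted by $\mathcal R(\varsigma,\varepsilon)$, is the supremum of those $K$ for which there are steps $1\le n_1<m_1\le n_2<m_2\le\dots\le n_K<m_K$ and states $y_1,\dots,y_K\in\varsigma$ with

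$$|f_{m_k}(y_k)-f_{n_k}(y_k)|\ge\varepsilon,\qquad k=1,\dots,K.$$

**Definition (2.7).** Let $\varsigma\subset\mathbb R^d$ be nonempty and compact, and let $\delta>0$. The *separation number* $P(\varsigma,\delta)$ is the largest $P$ for which there are points $y_1,\dots,y_P\in\varsigma$ and affine functions $\ell_1,\dots,\ell_P$, with gradients in $B_1$, such that

$$\ell_i(y_i)\ge\ell_j(y_i)+\delta\qquad\text{for all }i\ne j.$$

It is at least one, and it is finite by Example (4.1) below.

The next lemma is a known fact about optimal transport to a finite set (see [2]). Its short proof is included.

**Lemma (2.8).** *Let $\nu$ be a probability with positive weights on a finite set $Y\subset\mathbb R^d$, and let $p$ be uniformly distributed on $B_1$. There is $\phi:Y\to\mathbb R$ such that the almost surely unique maximizer $y(p)$ of $p\cdot y-\phi(y)$ over $Y$ has law $\nu$.*

*Proof.* The function

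$$\phi\mapsto E\max_{y\in Y}[p\cdot y-\phi(y)]+\sum_{y\in Y}\nu(y)\phi(y)$$

is continuous and is unchanged when a constant is added to $\phi$. It tends to infinity at infinity on $\{\min\phi=0\}$, so it has a minimizer. Ties have probability zero. Hence, by dominated convergence, its partial derivatives exist and equal $\nu(y)-\Pr[y(p)=y]$. They vanish at the minimizer. ∎

## 3. Revisions on Compact Sets

The following lemma takes the place of Dini's Theorem. Its proof telescopes the integral of a Legendre transform, a quantity familiar as the Monge–Ampère energy. The transform is first tilted by a potential adapted to the points where the increments occur. The last step is the deletion method of [1].

**Lemma (3.1).** *Let $\varsigma\subset\mathbb R^d$ be nonempty and compact, and let $\delta>0$. Let $u_0\le u_1\le\dots\le u_K$ be real functions on $\varsigma$ with $u_K-u_0\le M$. Suppose that for each $k\ge1$ there are $y_k\in\varsigma$ and $p_k\in B_L$ such that*

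$$u_k(y_k)\ge u_{k-1}(y_k)+\delta,\qquad u_k(y)\ge u_k(y_k)+p_k\cdot(y-y_k)\quad(y\in\varsigma).$$

*Then*

$$K\le4(d+1)(1+L)^d\,\frac M\delta\,P(\varsigma,\delta).$$

*Proof.* Assume $K\ge1$. Apply Lemma (2.8) to the empirical law of $y_1,\dots,y_K$, whose support is denoted by $Y$. Put

$$\phi^*(p)=\max_{y\in Y}[p\cdot y-\phi(y)],\qquad D(y,p)=\phi^*(p)+\phi(y)-p\cdot y\ge0,$$

and

$$\Theta_k(q)=\max_{y\in Y}[q\cdot y-\phi(y)-u_k(y)].$$

The functions $\Theta_k$ decrease with $k$, and $\Theta_0-\Theta_K\le M$. The hypotheses give

$$\Theta_k(p+p_k)\le\phi^*(p)+p_k\cdot y_k-u_k(y_k),$$

$$\Theta_{k-1}(p+p_k)\ge(p+p_k)\cdot y_k-\phi(y_k)-u_k(y_k)+\delta.$$

Therefore $(\Theta_{k-1}-\Theta_k)(p+p_k)\ge[\delta-D(y_k,p)]^+$. Since $p_k+B_1\subset B_{1+L}$, integration and summation yield

$$\sum_{k=1}^K\int_{B_1}[\delta-D(y_k,p)]^+dp\le M(1+L)^d\operatorname{vol}B_1.\tag{3.2}$$

For $0<t\le1$, let $S_k(t)=\{p\in B_1:D(y_k,p)<t\delta\}$. The convex function $D(y_k,\cdot)$ vanishes at some $\bar p\in B_1$, because $y(p)=y_k$ with positive probability. Hence $(1-t)\bar p+tS_k(1)\subset S_k(t)$. The $k$th integral in (3.2) is then

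$$\delta\int_0^1\operatorname{vol}S_k(t)\,dt\ge\frac{\delta}{d+1}\operatorname{vol}S_k(1).$$

Let $p,p'$ be independent and uniform on $B_1$. By the choice of $\phi$,

$$0<\pi:=\Pr[D(y(p),p')<\delta]=\frac1K\sum_{k=1}^K\frac{\operatorname{vol}S_k(1)}{\operatorname{vol}B_1}\le\frac{(d+1)(1+L)^dM}{K\delta}.\tag{3.3}$$

Now draw $m=\lceil1/(2\pi)\rceil$ independent uniform points $q_1,\dots,q_m$ of $B_1$. Call an ordered pair $i\ne j$ bad if $D(y(q_i),q_j)<\delta$. The expected number of bad pairs is $m(m-1)\pi\le m/2$. Take an outcome with at most $m/2$ bad pairs, and delete one index from each. At least $m/2$ indices remain.

Put $\ell_i(y)=q_i\cdot y-\phi^*(q_i)$. For distinct remaining indices,

$$\ell_i(y(q_i))-\ell_j(y(q_i))=D(y(q_i),q_j)\ge\delta.$$

Consequently $P(\varsigma,\delta)\ge m/2\ge1/(4\pi)$, and (3.3) gives the result. ∎

**Theorem (3.4).** *Suppose that Assumptions (2.2) and (2.3) hold. Let $\varsigma$ be nonempty and compact, and let $r>0$ and $M$ be such that $\varsigma+B_r\subset X$ and $V^*\le M$ on $\varsigma+B_r$. Then, for every $\varepsilon>0$,*

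$$\mathcal R(\varsigma,\varepsilon)\le4(d+1)\Big(1+\frac M{\kappa r}\Big)^d\,\frac M\kappa\;\varepsilon^{-2}P(\varsigma,\varepsilon^2).\tag{3.5}$$

*Moreover, for a fixed model, $\mathcal R(\varsigma,\varepsilon)=o\big(\varepsilon^{-2}P(\varsigma,\varepsilon^2)\big)$ as $\varepsilon\to0$.*

*Proof.* Take steps and states as in Definition (2.6). Set $u_0=V_{n_1}/\kappa$ and $u_k=V_{m_k}/\kappa$. By Lemma (2.5) and monotonicity, $u_k(y_k)\ge u_{k-1}(y_k)+\varepsilon^2$.

The convex function $u_k$ has a subgradient $p_k$ at the interior point $y_k$. As $0\le u_k\le M/\kappa$ on $y_k+B_r$, it follows that $|p_k|\le M/(\kappa r)$. Lemma (3.1) now gives (3.5).

Next fix $n$. Fewer than $n$ of the pairs have $n_k<n$. For the chain formed from the other pairs, the total increase on $\varsigma$ is at most $\max_\varsigma(V^*-V_n)/\kappa$. Since $\varepsilon^{-2}P(\varsigma,\varepsilon^2)\to\infty$, Lemma (3.1) gives

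$$\limsup_{\varepsilon\to0}\frac{\mathcal R(\varsigma,\varepsilon)}{\varepsilon^{-2}P(\varsigma,\varepsilon^2)}\le\frac{4(d+1)}\kappa\Big(1+\frac M{\kappa r}\Big)^d\max_\varsigma(V^*-V_n).$$

The convex functions $V_n$ and $V^*$ are continuous on $\varsigma$. By Dini's Theorem, the right-hand side tends to zero as $n\to\infty$. ∎

**Remark (3.6).** Suppose that consecutive policies are compared along any increasing sequence of horizons, for instance by doubling the horizon. Then (3.5) bounds in advance the number of comparisons that can show a difference of $\varepsilon$ on $\varsigma$. A comparison that shows no such difference does not certify closeness to $f^*$.

## 4. Examples

First the separation number is computed for three kinds of sets.

**Example (4.1).** Let $p_i$ be the gradient of $\ell_i$ in Definition (2.7). Adding the inequalities for $(i,j)$ and $(j,i)$ gives

$$(p_i-p_j)\cdot(y_i-y_j)\ge2\delta.\tag{4.2}$$

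a. *A point.* By (4.2), $P=1$.

b. *A compact convex set of dimension $k\ge1$.* Here $P(\varsigma,\delta)$ has order $\delta^{-k/2}$ as $\delta\to0$. After a translation and a projection of the gradients, assume $k=d$ and $\varsigma\subset B_\rho$. By (4.2), the points $y_i+p_i\in B_{\rho+1}$ are at mutual distance at least $\sqrt{8\delta}$ (this is Minty's parametrization [15]). Comparing volumes gives the upper bound.

Conversely, points of $\varsigma$ at mutual distance at least $\sqrt{2\rho\delta}$ satisfy Definition (2.7) with $\ell_i(y)=(y_i\cdot y-|y_i|^2/2)/\rho$.

c. *The middle-thirds Cantor set.* On the line, points $y_1<\dots<y_P$ are admissible in Definition (2.7) exactly when

$$\sum_{i<P}(y_{i+1}-y_i)^{-1}\le1/\delta.$$

Necessity follows from (4.2), since $p_P-p_1\le2$. For sufficiency, take $p_1=-1$ and $p_{i+1}=p_i+2\delta/(y_{i+1}-y_i)$, and let $\ell_i$ and $\ell_{i+1}$ agree at $(y_i+y_{i+1})/2$.

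Let $\delta=6^{-n}$. The $2^n$ left endpoints of the intervals of generation $n$ are admissible. In any admissible family, at least $P-2^n$ gaps have length at most $3^{-n}$, so $(P-2^n)3^n\le6^n$. Thus $2^n\le P(\varsigma,6^{-n})\le2^{n+1}$, and $P(\varsigma,\delta)$ has order $\delta^{-\log2/\log6}$.

A model that attains (3.5) is presented next. Its action has two components. The component $a$ buys relief from a list of charges, but must be doubled in each later period to avoid a penalty. As the horizon grows, less relief is affordable, and the charges become active one after another. The component $b$ reacts to them.

**Example (4.3).** Let $\varsigma\subset B_\rho$ be nonempty and compact, with $\rho\ge1$. Let the noise have any density with $E|\xi|<\infty$. Fix $\alpha\in(0,1)$, $\varepsilon\in(0,1]$ and a positive integer $n_0$. Put $\delta=\varepsilon^2$ and $P=P(\varsigma,\delta)$, and take $y_i,\ell_i$ as in Definition (2.7).

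The defining inequalities imply $|\ell_i(0)-\ell_1(0)|\le2\rho$. After adding a common constant, assume $3\rho\le\ell_i(0)\le7\rho$. With $\eta_k=(-1)^k\varepsilon$, consider the affine functions

$$8\ell_i(x)-9x^1+4k\delta-2\eta_kb,\qquad 0\le k\le\lceil1/\delta\rceil,\quad1\le i\le P.$$

List them as $h_1,\dots,h_J$ in the lexicographic order of $(k,i)$. For $|b|\le1$,

$$h_l(x,b)\le66\rho+8|x|-9x^1\quad(x\in\mathbb R^d),\qquad0\le h_l(x,b)\le83\rho\quad(x\in\varsigma).\tag{4.4}$$

Put $g_j(x,b)=b^2+\max_{l\le j}h_l(x,b)$.

Let $\gamma=\varepsilon^2/16$, choose an integer $q$ with $2^q\gamma\ge83\rho$, and set

$$n_j=n_0+jq,\qquad\lambda_j=2^{n_j-1},\qquad\Lambda=\lambda_J\alpha^{-n_J}.$$

The model has $X=\mathbb R^d$, actions $(a,b)\in[0,\gamma]\times[-1,1]$, and

$$x_{t+1}=Ta_te+\xi_t,\tag{4.5}$$

$$c(x,a,b)=a^2+b^2+\max_{l\le J}[h_l(x,b)-\lambda_la]^++\Lambda[2x^1/T-a]^+,\tag{4.6}$$

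where $T\ge2\Lambda$ is a parameter.

**Lemma (4.7).** *Let $j$ be the position of $(k,i)$, with $k\ge1$. Then $g_j(y_i,\cdot)$ is minimized at $\eta_k$, and $g_{j-1}(y_i,\cdot)$ at $\eta_{k-1}$.*

*Proof.* At $x=y_i$, and up to a common constant, the function $b^2+h_l$ with label $(k',i')$ equals

$$4k'\delta+(b-\eta_{k'})^2-8[\ell_i(y_i)-\ell_{i'}(y_i)].$$

At $b=\eta_k$ this is at most $4k\delta$ whenever $k'\le k$, and $4k\delta$ is the minimum of the function labelled $(k,i)$. This proves the first assertion.

At $b=\eta_{k-1}$ the expression is at most $4(k-1)\delta$ when $k'\le k-1$, and also when $k'=k$ and $i'\ne i$. This value is the minimum of the function labelled $(k-1,i)$, which proves the second assertion. ∎

**Theorem (4.8).** *The model of Example (4.3) is regular linear, and*

$$V^*(x)\le18|x|+\frac{66\rho+18E|\xi|}{1-\alpha}.$$

*If $T$ is large enough, then $\mathcal R(\varsigma,\varepsilon)\ge\varepsilon^{-2}P(\varsigma,\varepsilon^2)$, even when only steps after $n_0$ are counted.*

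*Proof.* By (4.4), $c(x,0,0)\le66\rho+18|x|$. Using the action $(0,0)$ forever gives the bound for $V^*$, and regularity follows.

Fix $j$ and $x\in\varsigma$. Write $n=n_j$, and let $b^*$ minimize $g_j(x,\cdot)$ on $[-1,1]$.

For an upper bound on $V_n(x)$, use $a_t=2^{t+1-n}\gamma$ for $0\le t<n$, with $b_0=b^*$ and $b_t=0$ afterwards. Then $\sum a_t^2\le\gamma$. For $l>j$ one has $\lambda_la_0\ge83\rho$. By (4.4), the second and third terms of (4.6) therefore add up to at most $g_j(x,b^*)$ at time $0$. The last term is at most $2\Lambda\rho/T$.

At a time $t\ge1$, the last two terms of (4.6) add up to at most

$$[66\rho+17|\xi_{t-1}|-Ta_0]^++2\Lambda|\xi_{t-1}|/T,$$

whose expectation tends to zero as $T\to\infty$. Hence, for large $T$, uniformly in $j$ and $x\in\varsigma$,

$$V_n(x)\le g_j(x,b^*)+2\gamma.\tag{4.9}$$

For a lower bound, take any $n$-stage policy with first action $(a,b)$. Its cost at time $0$ is at least $g_j(x,b)-\lambda_ja$. Since $\alpha^t\Lambda\ge\lambda_j2^{-t}$, its later discounted costs add up to at least

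$$\lambda_j\sum_{t=1}^{n-1}2^{-t}\Big(2a_{t-1}-a_t+\frac{2\xi^1_{t-1}}T\Big)=\lambda_ja-a_{n-1}+\frac{\lambda_j}T\sum_{t=1}^{n-1}2^{1-t}\xi_{t-1}^1.$$

Take expectations and use $a_{n-1}\le\gamma$. For large $T$ this gives

$$G_n(x,a,b)\ge g_j(x,b)-2\gamma.\tag{4.10}$$

Let $\hat b$ be the second component of $f_n(x)$. By strong convexity, (4.9) and (4.10),

$$(\hat b-b^*)^2\le g_j(x,\hat b)-g_j(x,b^*)\le4\gamma=(\varepsilon/2)^2.$$

Since $|\eta_k-\eta_{k-1}|=2\varepsilon$, Lemma (4.7) yields $|f_{n_j}(y_i)-f_{n_{j-1}}(y_i)|\ge\varepsilon$ whenever $j$ is the position of a pair $(k,i)$ with $k\ge1$. There are $\lceil\varepsilon^{-2}\rceil P$ such pairs. ∎

**Corollary (4.11).** *Fix a nonempty compact $\varsigma\subset\mathbb R^d$, $r>0$, $\alpha\in(0,1)$ and a sufficiently large $M$. Consider all models on $\mathbb R^d$ with discount factor $\alpha$ that satisfy Assumptions (2.2) and (2.3) with $\kappa=1$, and have $V^*\le M$ on $\varsigma+B_r$.*

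a. *The supremum of $\mathcal R(\varsigma,\varepsilon)$ over these models has order $\varepsilon^{-2}P(\varsigma,\varepsilon^2)$ for $0<\varepsilon\le1$. This is $\varepsilon^{-2}$ for a point, $\varepsilon^{-k-2}$ for a convex set of dimension $k$, and $\varepsilon^{-2-\log4/\log6}$ for the Cantor set.*

b. *The first step from which $|f_n-f^*|<1/2$ on $\varsigma$ is unbounded over these models.*

*Proof.* Part a combines Theorems (3.4) and (4.8) with Example (4.1). For part b, take $\varepsilon=1$ and let $n_0\to\infty$ in Theorem (4.8). ∎

## 5. Remarks on the Revisions of a Fixed Model

Example (4.3) changes with $\varepsilon$, so a fixed model might conceivably obey a smaller exponent than Theorem (3.4) provides. This section excludes that possibility for points and balls.

In the next example the noise throws the state, with a very small probability $w_k$, into a remote region. There the doubling mechanism of Example (4.3) operates, with its costs multiplied by $1/w_k$.

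**Example (5.1).** Fix $d\ge1$ and $\alpha\in(0,1)$. Write $x=(x^1,x')$, where $x'$ is absent if $d=1$. Let $X=\mathbb R^d$, $A=\mathbb R$, and

$$x_{t+1}=F(x_t,a_t)+\xi_t,\qquad F(x,a)=(a,x'/2).$$

The noise law and the cost have the form

$$\mu=\sum_{k\ge0}w_k\mu_k,\qquad c=c_0+\sum_{k\ge1}\frac{\Phi_k}{w_k},\qquad c_0(x,a)=|x|^2+(a-x^1)^2.$$

Write $c_k=c_0+\sum_{1\le i\le k}\Phi_i/w_i$. Put $\sigma=2+40/(1-\alpha)$, and fix an integer

$$\rho\ge2\sigma+\big[2\sigma^2+5(2+\sigma)^2/(1-\alpha)\big]^{1/2}.$$

*Auxiliary functions.* Fix a smooth, compactly supported $\beta\ge0$ with $\partial_1\beta=1$ on $[0,1]^d$. Let $\bar\beta$ be an upper bound for $\sum_{v\in\mathbb Z^d}(\beta+\|D^2\beta\|)(\cdot-v)$. For a positive integer $N$, define

$$\beta_v(u)=N^{-2}\beta(Nu-v),\qquad v\in\mathbb Z^d\cap[-\rho N,\rho N]^d.$$

The supports of these functions lie in a ball independent of $N$. Let

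$$h(u)=C\big(\sqrt{1+|u|^2}-2u^1+2\rho+4\big),$$

with $C$ so large that $D^2h\ge\bar\beta I$ on that ball. Choose $\theta>0$ with $\theta(C+\bar\beta)\le1$ and $\theta(h(u)+\bar\beta)\le1+|u|$ for all $u$. Put $\theta_k=2^{-k}\theta$.

For $l=0,\dots,N^2-1$, the $l$th *round* is the list of functions that begins with $h+l\bar\beta N^{-2}$ and then adds the $\beta_v$ one at a time. Concatenating the rounds and multiplying by $\theta_k$ produces smooth convex functions $g_1\le\dots\le g_J\le\theta_k(h+\bar\beta)$ such that

$$g_j(u)\le2^{-k}(1+|u|),\qquad|\partial_1^2g_j|\le1,\qquad g_j\ge0\ \text{ on }B_{\rho+2}.\tag{5.2}$$

*The recursion.* Let $\mu_0$ have a smooth density $\Delta_0$ supported in $B_1$. Put $L_0=0$, $N_0=m_0=1$ and $R_1=\rho+3$. At stage $k\ge1$ the following choices are made in order. The index $k$ is omitted when no confusion can arise.

1. Choose an integer $N=N_k\ge2N_{k-1}$. Put $\gamma=\gamma_k=N^{-4}$, and form $g_1,\dots,g_J$ as above.

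2. Choose $L=L_k\ge R$ so large that $g_J(x+Le)\le-R$ whenever $x^1\ge-R$ and $|x'|\le R$. The form of $h$ makes this possible.

3. Let $\mu_k$ have a smooth density $\Delta_k$ supported in $-Le+B_r$. Here $r\le1$ is so small that $|g_j(u)-g_j(z)|\le\gamma$ for all $j$, all $z\in B_{\rho+1}$ and $|u-z|\le r$.

4. Choose an integer $q$ with $2^q\gamma\ge\rho+3$. For $0\le j\le J$, put
$$n_j=m_{k-1}+jq,\qquad m_k=n_J,\qquad T=T_k=2^{m_k}R,\qquad\tau_j=2^{1-n_j}T,\qquad\lambda_j=\gamma/\tau_j.$$
Note that $\lambda_j\le\gamma/(2R)\le1$. Define
$$\Phi_k(x,a)=\max_{1\le j\le J}[g_j(x+Le)-\lambda_ja]^++\alpha^{-m_k}\big([2x^1-a-3R]^++[a-T]^+\big).$$

5. Put $R_{k+1}=2T+L+\rho+3$, and let $C_k$ be the maximum of $c_{k-1}$ on $\{|x|,|a|\le R_{k+1}\}$. Choose $w_k>0$ with
$$w_km_k(C_k+R_{k+1})\le\gamma_k,\qquad w_k\max\Delta_k\le2^{-k}.\tag{5.3}$$

Since $\gamma_k\le16^{-k}$, the number $w_0=1-\sum_{k\ge1}w_k$ is positive. Each $\Phi_k$ is nonnegative and convex, and vanishes when $|x|,|a|\le R_k$. Hence

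$$c=c_{k-1}\quad\text{on }\{|x|,|a|\le R_k\}.\tag{5.4}$$

As $R_k\to\infty$, the cost is finite and convex. Write $U_n(z)=EV_n(z+\xi)$ and $U^*(z)=EV^*(z+\xi)$.

**Lemma (5.5).** *For every choice of the $N_k$, the model is regular linear and its noise density is bounded and continuous. If $|z|\le\rho+2$ and $|x'|\le\rho+2$, then*

$$U^*(z)\le\frac{5(2+|z|)^2}{1-\alpha},\qquad V^*(x)\le c(x,0)+\frac{5(2+|x'|)^2}{1-\alpha}.\tag{5.6}$$

*Proof.* By (5.3), the series $\sum w_k\Delta_k$ converges uniformly.

Call $(z,a)$ *$k$-safe* if $|z|\le2T_k$, $0\le a\le T_k$ and $2z^1-a\le2R_k$. A $k$-safe pair is $l$-safe for all $l\ge k$. Every $s$ in the support of $\mu$ has $s^1\le1$ and $|s'|\le1$. Thus, for a $k$-safe pair, the last two terms of $\Phi_k(z+s,a)$ vanish.

If $s$ lies in the support of $\mu_k$, then $|z+s|\le R_{k+1}$. By (5.2) and (5.4), $c(z+s,a)\le C_k+2^{-k}(2+|z|)/w_k$. So, by (5.3), every $k$-safe pair satisfies

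$$w_k\int c(z+s,a)\,\mu_k(ds)\le2^{-k}(3+|z|).\tag{5.7}$$

Suppose in addition that $z^1\ge0$ and $|z'|\le\rho+2$. For $s$ in the support of some $\mu_i$ with $i<k$, the choice of $L_k$ gives $\Phi_k(z+s,a)=0$, and therefore $c(z+s,a)\le C_k$. Adding (5.7) for the indices $l\ge k$ yields

$$Ec(z+\xi,a)\le C_k+3+|z|\le C_k+R_{k+1}.\tag{5.8}$$

Any pair $(z,0)$ is $k$-safe for large $k$. By (5.7), the convex function $\bar c(z)=Ec(z+\xi,0)$ is finite, hence continuous. If $|z|\le\rho+2$, then $(z,0)$ is $1$-safe, and (5.4) and (5.7) give

$$\bar c(z)\le2(1+|z|)^2+3+|z|\le5(1+|z|)^2.$$

Let $W\ge V^*$ be the cost of using $a=0$ forever. Starting from $x_0=z+\xi$, all the points $F(x_t,0)$ lie in the ball of radius $\max(1,|z|)$. Hence $EW(z+\xi)$ is at most $(1-\alpha)^{-1}$ times the maximum of $\bar c$ on that ball. Also $W(x)=c(x,0)+\alpha EW(F(x,0)+\xi)$. This proves (5.6) and the finiteness of $U^*$ and $V^*$. The other conditions of Remark (2.4b) follow from the form of $c$. ∎

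**Lemma (5.9).** *For each $k$ there is a constant $H=H_k$, determined by the stages before $k$, with the following property. There are smooth functions $S_1,\dots,S_J$ and numbers $0\le s_1\le\dots\le s_J\le H$ such that, on $B_{\rho+1}$,*

$$|U_{n_j}-S_j-g_j|\le8\gamma,\qquad|\partial_1^2(S_j+g_j)|\le H,\qquad|\partial_1(S_j-S_i)|\le s_j-s_i\quad(i<j).$$

*Proof.* Let $u\in B_{\rho+2}$ and $x=u-Le$, and put $g_0=0$. It will be shown first that

$$g_j(u)-6\gamma\le w_kV_{n_j}(x)\le g_j(u)+\gamma,\qquad0\le j\le J.\tag{5.10}$$

Write $n=n_j$. For the upper bound, use the controls $a_t=2^t\tau_j\le T$, $0\le t<n$. For $i>j$ one has $\lambda_ia_0\ge2^q\gamma\ge g_i(u)$. Therefore $c(x,a_0)\le C_k+g_j(u)/w_k$.

For $t\ge1$, the point $z=F(x_{t-1},a_{t-1})$ has $z^1=a_t/2\ge0$ and $|z'|\le\rho+2$. So $(z,a_t)$ is $k$-safe, and (5.8) bounds the expected cost at time $t$. Summing and using (5.3) gives the upper bound.

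The lower bound is trivial for $j=0$, so let $j\ge1$. Consider the event that $\xi_0^1,\dots,\xi_{n-2}^1\ge-R$. By (5.3), its complement has probability at most

$$m_k\sum_{l\ge k}w_l\le\frac{2\gamma}{\rho+3}.$$

On the event, under any policy,

$$\begin{aligned}\sum_{t<n}\alpha^t\Phi_k(x_t,a_t)&\ge g_j(u)-\lambda_ja_0+\lambda_j\sum_{t=1}^{n-1}2^{-t}(2a_{t-1}-a_t-5R)+\lambda_j2^{1-n}(a_{n-1}-T)\\&\ge g_j(u)-\lambda_j(5R+\tau_j)\ \ge\ g_j(u)-4\gamma.\end{aligned}$$

Since $w_kc\ge\Phi_k\ge0$ and $g_j(u)\le\rho+3$, (5.10) follows.

Now define

$$S_j(z)=\sum_{i<k}w_i\int V_{n_j}(y)\Delta_i(y-z)\,dy,$$

and let $z\in B_{\rho+1}$. By (5.10) and the choice of $r$, the contribution of $\mu_k$ to $U_{n_j}(z)$ is within $7\gamma$ of $g_j(z)$. For $l>k$ one has $n_j\le m_{l-1}$. So (5.10) at stage $l$, with index $0$, bounds the contribution of $\mu_l$ by $\gamma_l$. As $\sum_{l>k}\gamma_l\le\gamma$, the first inequality is proved.

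The integrals defining $S_j(z)$ involve only the set $Y=\{|y|\le R_k,\ |y'|\le\rho+2\}$. By (5.4) and (5.6), $V^*$ has a bound on $Y$ that is determined before stage $k$. Differentiate under the integral sign, use $w_i\le1$ and the monotonicity of $V_n$, and take

$$s_j=\Big(\sum_{i<k}\max|\partial_1\Delta_i|\Big)\int_YV_{n_j}(y)\,dy.$$

Together with (5.2), this gives the other assertions. ∎

**Lemma (5.11).** *For $x\in B_\sigma$ and $1\le j\le J$, put $a_j(x)=f_{n_j+1}(x)$ and $z_j(x)=F(x,a_j(x))$. Then $B_1\subset z_j(B_\sigma)\subset B_\rho$. For $i<j$,*

$$|\partial_1(g_j-g_i)(z_i(x))|\le\Big(H+\frac2\alpha\Big)|a_j(x)-a_i(x)|+\frac{2(16+H)}{N^2}+s_j-s_i.\tag{5.12}$$

*Proof.* Since $(a_j(x)-x^1)^2\le V^*(x)$, (5.6) and the choice of $\rho$ give $z_j(x)\in B_\rho$.

Given $z\in B_1$, take a subgradient $p$ of $U_{n_j}(\cdot,z')$ at $z^1$. By (5.6), $|p|\le80/(1-\alpha)$, so $x=(z^1+\alpha p/2,\,2z')$ belongs to $B_\sigma$. The action $z^1$ minimizes $c_0(x,\cdot)+\alpha U_{n_j}(\cdot,z')$. As $c\ge c_0$, with equality at $(x,z^1)$, it follows that $z_j(x)=z$.

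For any $x\in B_\sigma$, the cost equals $c_0$ near $(x,a_j(x))$. Hence $2(x^1-a_j(x))/\alpha$ is a subgradient of $U_{n_j}(\cdot,x'/2)$ at $a_j(x)$. The subgradient inequality with increments $\pm N^{-2}$, combined with Lemma (5.9), gives

$$\Big|\frac2\alpha\big(x^1-a_j(x)\big)-\partial_1(S_j+g_j)(z_j(x))\Big|\le\frac{16+H}{N^2}.$$

Subtract the corresponding estimate for $i$. Since $z_j(x)-z_i(x)=(a_j(x)-a_i(x))e$, the last two inequalities of Lemma (5.9) yield (5.12). ∎

**Theorem (5.13).** *Let $d\ge1$, $\alpha\in(0,1)$ and $\sigma=2+40/(1-\alpha)$. Let $\omega$ be a positive function with $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. There are a regular linear model on $\mathbb R^d$, with discount factor $\alpha$, a scalar control and a bounded continuous noise density, and a sequence $\varepsilon_k\to0$ such that*

$$\mathcal R(B_\sigma,\varepsilon_k)\ge\omega(\varepsilon_k)\,\varepsilon_k^{-d-2},\qquad\mathcal R(\{x\},\varepsilon_k)\ge\omega(\varepsilon_k)\,\varepsilon_k^{-2}\quad\text{for every }x\in B_\sigma.$$

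*Proof.* It remains to choose the integers $N_k$ in Example (5.1). At stage $k$ the constant $H$ is already known. Take $N$ so large that

$$\frac{2(16+H)}{N^2}\le\frac{\theta_k}{8N},\qquad\frac{8HN}{\theta_k}\le\frac12d^{-d/2}N^2,$$

and put

$$\varepsilon_k=\frac{\theta_k}{4N(H+2/\alpha)}.$$

Call a pair $i<j$ *visible at* $x$ if the left-hand side of (5.12) is at least $\theta_k/(2N)$. In a family of pairs $i_1<j_1\le i_2<j_2\le\cdots$, at most $8HN/\theta_k$ have $s_j-s_i>\theta_k/(8N)$. By (5.12), each of the other pairs that is visible at $x$ satisfies $|a_j(x)-a_i(x)|\ge\varepsilon_k$.

Fix $x\in B_\sigma$ and a round, with first index $i$. Since $z_i(x)\in B_\rho$, some $v$ has $Nz_i(x)-v\in[0,1]^d$, and then $\partial_1\beta_v(z_i(x))=1/N$. Let $j$ be the index in this round for which $g_j-g_{j-1}=\theta_k\beta_v$. By the triangle inequality, either $(i,j)$ is visible at $x$, or $j-1>i$ and $(i,j-1)$ is visible at $x$. There are $N^2$ rounds, so

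$$\mathcal R(\{x\},\varepsilon_k)\ge N^2/2.$$

Next let $g_j-g_{j-1}=\theta_k\beta_v$ with $|v|\le N$. By Lemma (5.11), some $x\in B_\sigma$ has $z_{j-1}(x)=v/N$, and $(j-1,j)$ is visible at that state. Each round contains at least $(N/\sqrt d)^d$ such indices, so

$$\mathcal R(B_\sigma,\varepsilon_k)\ge\tfrac12d^{-d/2}N^{d+2}.$$

Finally, $N\varepsilon_k$ does not depend on $N$, whereas $\omega(\varepsilon_k)\to0$ as $N\to\infty$. Both required inequalities therefore hold once $N_k$ is large enough, whatever the later choices are. Since $\varepsilon_k\le\theta_k\to0$, the proof is complete. ∎
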